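# A Short Proof of a Nonsingularity Theorem for the Fischer–Burmeister System over Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of a theorem of Pan and Chen (Appl. Math. Optim. 59:293–318, 2009) on the Fischer–Burmeister (FB) reformulation of the second-order cone complementarity problem. The theorem says that, at a nondegenerate solution, every element of the B-subdifferential of the FB operator is nonsingular, provided that two matrices formed from the Jacobians of the data are invertible and a Schur complement has the Cartesian $P$-property. We remove the square root before differentiating, after which the Cauchy–Schwarz inequality and one block elimination suffice. Under the same conditions at an accumulation point, we also derive the superlinear convergence of their damped Gauss–Newton method.

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *second-order cone complementarity problem* (SOCCP) asks for a point $\zeta\in\mathbb R^n$ with

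$$
F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}
$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$ with $n_1+\cdots+n_q=n$, and

$$
\mathcal K^l:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}\mid x_0\ge\|\bar x\|\},\qquad \mathcal K^1=\mathbb R_+ .
$$

Special cases are the nonlinear complementarity problem (NCP) and the optimality conditions of second-order cone programs.

Such problems have been treated by interior-point methods [1], smoothing methods [6, 8] and merit functions [4]. Another approach applies a generalized Newton method to the Fischer–Burmeister (FB) system

$$
\Phi(\zeta):=\bigl(F(\zeta)^2+G(\zeta)^2\bigr)^{1/2}-F(\zeta)-G(\zeta)=0, \tag{2}
$$

in which squares and square roots refer to the Jordan product. This system is equivalent to (1); see [8]. Pan and Chen [11, Theorem 4.1] gave a Schur complement condition under which all elements of $\partial_B\Phi$ at a nondegenerate solution are nonsingular, and based their local convergence analysis on it. Later papers treat a one-parameter family of complementarity functions [12], a least-squares formulation [13], and the optimality systems of nonlinear second-order cone programs [10]. A survey is given in [3].

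In this paper we give a simpler proof of [11, Theorem 4.1], with its hypotheses and conclusion unchanged (Theorem 3.1 below). The original proof computes the derivative of the FB function for each type of block. It then separates two cases, each of which relies on the order inequalities for squares in [8, Proposition 3.4]. We need neither these inequalities nor the case distinction. Differentiating the squared form of (2) leads to a matrix that contains no square root and no inverse of a Jordan multiplication, and the required sign condition follows by expanding one inner product. In Sect. 4 we deduce the local convergence result [11, Theorem 6.2]. The description of the B-subdifferential at general points in [11] is neither used nor reproved.

The ingredients have precedents. For semidefinite programs, Kanzow and Nagel [9] used the equality $(X^2+S^2)^{1/2}=X+S$ at a solution to reduce the linearized FB system to that of $XS+SX=0$. Our first step is the second-order cone form of this idea. The linearized product equation is studied in [2] for semidefinite programs and in [1] for second-order cone programs. The Schur complement elimination is retained from [11] and is classical for the NCP [7]. Our contribution is to combine these ideas into a direct proof.

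In what follows, vectors in $\mathbb R^n$ are split as $x=(x_1,\dots,x_q)$ with $x_i\in\mathbb R^{n_i}$, and matrices are split accordingly. For $\mathcal I,\mathcal B\subseteq\{1,\dots,q\}$, the symbols $x_{\mathcal B}$ and $P_{\mathcal{IB}}$ stand for the corresponding block subvector and submatrix. We write $\nabla F=(F')^T$ for the transposed Jacobian.

## 2 Preliminaries

The Jordan product of $x=(x_0,\bar x)$ and $y=(y_0,\bar y)$ in $\mathbb R^l$ is

$$
x\circ y:=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x)=L_xy,\qquad
L_x:=\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix}.
$$

Barred terms are absent when $l=1$. On $\mathbb R^n$ the product is taken block by block, so that $L_x=\operatorname{diag}(L_{x_1},\dots,L_{x_q})$. It is bilinear and commutative, and hence $x\mapsto x^2:=x\circ x$ has the symmetric Jacobian $2L_x$. We use two standard facts; see [1, 8].

**Property 2.1**

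(a) *Every $w\in\mathcal K$ has exactly one square root $w^{1/2}$ in $\mathcal K$, and it depends continuously on $w$. All squares, and hence their sums, lie in $\mathcal K$.*

(b) *If $x$ is an interior point of $\mathcal K^l$ or of $\mathcal K$, then $L_x$ is invertible.*

Part (a) makes $\Phi$ well defined and continuous. Part (b) holds because $\langle v,L_xv\rangle\ge(x_0-\|\bar x\|)\|v\|^2$ on each block.

The *B-subdifferential* $\partial_B\Phi(\zeta)$ is the set of all limits of $\Phi'(\zeta^k)$, where $\zeta^k\to\zeta$ and $\Phi$ is differentiable at each $\zeta^k$. We also need the following two notions, the first of which is due to Chen and Qi [5].

**Definition 2.1** A square block matrix $S$ has the *Cartesian $P$-property* if every $u\ne0$ has a block $u_i$ with $\langle u_i,(Su)_i\rangle>0$.

**Definition 2.2** A solution $\zeta^*$ of (1) is *nondegenerate* if $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$.

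## 3 Nonsingularity of the B-Subdifferential

We begin with a lemma on complementary vectors. Its equality is well known, and its inequality reflects the known fact that $L_x$ and $L_y$ are then commuting positive semidefinite matrices (cf. [1]). Both can be verified directly.

**Lemma 3.1** *Let $x,y\in\mathcal K^l$ and $\langle x,y\rangle=0$. Then $x\circ y=0$, and $\langle x\circ v,\,y\circ v\rangle\ge0$ for all $v\in\mathbb R^l$.*

*Proof* Since $\|\bar x\|\le x_0$ and $\|\bar y\|\le y_0$,

$$
\|x_0\bar y+y_0\bar x\|^2\le 2x_0^2y_0^2+2x_0y_0\,\bar x^T\bar y=2x_0y_0\langle x,y\rangle=0 .
$$

Thus $x\circ y=0$. Next, the definition of the product gives

$$
\langle x\circ v,\,y\circ v\rangle
=v_0^2\langle x,y\rangle+2v_0\,\bar v^T(x_0\bar y+y_0\bar x)
+x_0y_0\|\bar v\|^2+(\bar x^T\bar v)(\bar y^T\bar v).
$$

The first two terms vanish, and the sum of the last two is nonnegative by the Cauchy–Schwarz inequality. $\square$

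Let $\zeta^*$ be a nondegenerate solution, and put $x:=F(\zeta^*)$ and $y:=G(\zeta^*)$. The numbers $\langle x_i,y_i\rangle$ are nonnegative and add up to zero, so Lemma 3.1 applies to every block. In particular $x\circ y=0$, whence

$$
(x^2+y^2)^{1/2}=x+y. \tag{3}
$$

Partition $\{1,\dots,q\}$ into

$$
\mathcal I:=\{i\mid x_i=0\},\qquad
\mathcal B:=\{i\mid x_i\ne0,\ y_i\ne0\},\qquad
\mathcal J:=\{i\mid y_i=0\}.
$$

These are the index sets of [11, (32)]. Indeed, nondegeneracy makes $y_i$ interior for $i\in\mathcal I$ and $x_i$ interior for $i\in\mathcal J$. For $i\in\mathcal B$, both vectors lie on the boundary, by $x_i\circ y_i=0$ and Property 2.1(b). Any of the three sets may be empty. A condition on an empty matrix is then void, and a product through an empty index set is zero.

We can now state and prove the theorem of Pan and Chen.

**Theorem 3.1** *Let $\zeta^*$ be a nondegenerate solution of (1) at which $\nabla G(\zeta^*)$ is invertible, and set $P:=\nabla G(\zeta^*)^{-1}\nabla F(\zeta^*)$. Assume that $P_{\mathcal{II}}$ is nonsingular and that*

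$$
S:=P_{\mathcal{BB}}-P_{\mathcal{BI}}P_{\mathcal{II}}^{-1}P_{\mathcal{IB}}
$$

*has the Cartesian $P$-property. Then every $W\in\partial_B\Phi(\zeta^*)$ is nonsingular.*

*Proof* By (2), $(\Phi+F+G)^2=F^2+G^2$. Wherever $\Phi$ is differentiable, it follows that

$$
(\nabla\Phi+\nabla F+\nabla G)\,L_{\Phi+F+G}=\nabla F\,L_F+\nabla G\,L_G .
$$

Pass to the limit along a sequence $\zeta^k\to\zeta^*$ with $\Phi'(\zeta^k)\to W$. Since $\Phi+F+G$ tends to $x+y$ by (3), cancelling terms gives

$$
W^TL_{x+y}=-\nabla G(\zeta^*)\,(PL_y+L_x). \tag{4}
$$

It is therefore enough to show that $PL_y+L_x$ is nonsingular.

Let $(PL_y+L_x)v=0$ and put $u:=y\circ v$, so that $Pu=-x\circ v$. The definitions of $\mathcal J$ and $\mathcal I$, together with Lemma 3.1, give

$$
u_{\mathcal J}=0,\qquad (Pu)_{\mathcal I}=0,\qquad
\langle u_i,(Pu)_i\rangle\le0\quad(i\in\mathcal B).
$$

The two equalities yield $u_{\mathcal I}=-P_{\mathcal{II}}^{-1}P_{\mathcal{IB}}u_{\mathcal B}$ and hence $(Pu)_{\mathcal B}=Su_{\mathcal B}$. The inequalities and the Cartesian $P$-property then force $u_{\mathcal B}=0$, so $u=0$. Consequently $L_{x+y}v=u-Pu=0$. As $x+y\in\operatorname{int}\mathcal K$, Property 2.1(b) gives $v=0$. $\square$

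## 4 Local Convergence of the Damped Gauss–Newton Method

We now turn to the application of Theorem 3.1 made in [11]. The next lemma allows the classical argument for smooth equations to replace the theory of semismooth functions.

**Lemma 4.1** *The operator $\Phi$ is continuously differentiable near every nondegenerate solution $\zeta^*$. If moreover*

$$
\|F'(\zeta)-F'(\zeta^*)\|+\|G'(\zeta)-G'(\zeta^*)\|=O(\|\zeta-\zeta^*\|), \tag{5}
$$

*then $\|\Phi'(\zeta)-\Phi'(\zeta^*)\|=O(\|\zeta-\zeta^*\|)$.*

*Proof* Let $x$ and $y$ be as in Sect. 3. The squaring map has the invertible Jacobian $2L_{x+y}$ at $x+y\in\operatorname{int}\mathcal K$. By the inverse function theorem, it has a $C^\infty$ local inverse, defined near $(x+y)^2=x^2+y^2$ and taking values in $\operatorname{int}\mathcal K$. By Property 2.1(a), this inverse is the square root. Near $\zeta^*$, therefore, $\Phi$ is a $C^\infty$ function of $(F,G)$, and both claims follow from the chain rule. $\square$

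Let $\Psi:=\frac12\|\Phi\|^2$. This function is continuously differentiable on $\mathbb R^n$ by [4, Proposition 2], a fact needed here only to define the method away from $\zeta^*$.

**Algorithm 4.1** ([11, Algorithm 6.1]) Fix $\zeta^0\in\mathbb R^n$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$ and $p_1,p_2>0$. For $k=0,1,\dots$, as long as $\nabla\Psi(\zeta^k)\ne0$, perform the following steps.

*Step 1.* Take any $W_k\in\partial_B\Phi(\zeta^k)$ and compute $d^k$ from

$$
\bigl(W_k^TW_k+p_1\|\Phi(\zeta^k)\|^{p_2}I\bigr)d^k=-\nabla\Psi(\zeta^k).
$$

*Step 2.* Put $\zeta^{k+1}:=\zeta^k+td^k$, where $t$ is the largest of $1,\rho,\rho^2,\dots$ satisfying

$$
\Psi(\zeta^k+td^k)\le\Psi(\zeta^k)+\sigma t\,\nabla\Psi(\zeta^k)^Td^k .
$$

**Theorem 4.1** *Let Algorithm 4.1 generate an infinite sequence $\{\zeta^k\}$ with an accumulation point $\zeta^*$ that satisfies the hypotheses of Theorem 3.1. Then $\zeta^k\to\zeta^*$ Q-superlinearly. If also (5) holds and $p_2\ge1$, the rate is Q-quadratic.*

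*Proof* Consider one iteration from $\zeta=\zeta^*+h$ with $h\ne0$, and let $h\to0$. By Lemma 4.1, the matrix chosen in Step 1 is $W=\Phi'(\zeta)$, and $\nabla\Psi(\zeta)=W^T\Phi(\zeta)$. By continuity and Theorem 3.1, $W$ and $W^{-1}$ remain bounded. Since $\Phi(\zeta^*)=0$,

$$
r:=Wh-\Phi(\zeta)=\int_0^1\bigl(\Phi'(\zeta)-\Phi'(\zeta^*+sh)\bigr)h\,ds=o(\|h\|). \tag{6}
$$

Thus $\|\Phi(\zeta)\|$ lies between two positive multiples of $\|h\|$. With $\mu:=p_1\|\Phi(\zeta)\|^{p_2}$, the direction $d$ of Step 1 satisfies

$$
(W^TW+\mu I)(h+d)=W^Tr+\mu h .
$$

As $\|(W^TW+\mu I)^{-1}\|\le\|W^{-1}\|^2$, we obtain

$$
\|h+d\|=O\bigl(\|r\|+\|h\|^{1+p_2}\bigr)=o(\|h\|). \tag{7}
$$

It follows that $\Psi(\zeta+d)=o(\Psi(\zeta))$. Also $Wd=-\Phi(\zeta)+o(\|h\|)$, so $\nabla\Psi(\zeta)^Td=(-2+o(1))\Psi(\zeta)$. For small $h$, therefore,

$$
\Psi(\zeta+d)-\Psi(\zeta)-\sigma\nabla\Psi(\zeta)^Td=(2\sigma-1+o(1))\,\Psi(\zeta)<0 .
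$$

Hence, in some ball around $\zeta^*$, the step $t=1$ is accepted and at least halves the distance to $\zeta^*$. Some iterate lies in this ball, so the whole sequence converges to $\zeta^*$, and the rate is Q-superlinear by (7).

Under (5), Lemma 4.1 and (6) give $r=O(\|h\|^2)$. If also $p_2\ge1$, then (7) gives $\|h+d\|=O(\|h\|^2)$. $\square$

## 5 Conclusions

We have reproved the nonsingularity theorem of Pan and Chen, and the local convergence result that depends on it, under their original assumptions. Identity (4) replaces the derivative of the FB operator by the matrix $PL_y+L_x$, whose kernel is determined by one scalar inequality and a Schur complement. Nondegeneracy is essential to this argument, because it makes $L_{x+y}$ invertible. Degenerate solutions are outside the scope of both the original theorem and the present proof.
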